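# Multi-level Web Links Selection under Arbitrary Click Models: Adversarial Revenue at the Rate of Known Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A web link gives feedback at two levels: a user clicks it, and the click then earns some revenue. Cai, Chen, Huang and Lui model the first level as stationary and let the second level vary arbitrarily, for links that are clicked independently. We show that an unknown, adversarial second level can be handled for every click model. Suppose that some algorithm has regret and constraint violation $O(T^\alpha)$, with $\alpha\ge 1/2$, when the revenues are fixed and known. Using it as a black box, our algorithm **Relay** attains the same bounds, up to a factor polynomial in $\ln T$ and in the number of links, when an oblivious adversary chooses the revenues and only the revenue earned is observed. Nothing is assumed about the size or structure of the set of layouts or the class of click models, and the reduction is computationally efficient. We also prove that no such theorem holds against an adaptive adversary.

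## I. Introduction

A website earns from a link only after a user clicks it. Clicking reflects the habits of a large population and is fairly stable, while the value of a click moves with prices, promotions and seasons. Cai et al. [1] built this asymmetry into a bandit model. Click-through rates (CTRs) are stationary, revenues need not be, and the total CTR of the displayed links must reach a threshold. They proved regret $O(T^{2/3})$ and violation $O(T^{5/6})$. A sequel [2] reached $\tilde O(\sqrt T)$ by making the revenues stationary too.

Both papers give each link a CTR that ignores the other links. On a real page, links compete, positions matter, and one click leads to further pages. Learning algorithms exist for many models of such effects, for example [3], [4], but they usually take the revenues to be fixed and known. We therefore ask: *if a click model can be learned with known revenues, can it be learned at the same rate with unknown adversarial revenues?*

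It is natural to treat the known-revenue learner as an optimization oracle. This meets two obstacles. First, one sufficiently accurate oracle call uses a sizable fraction of all users, whereas the usual reductions from online to offline optimization make polynomially many calls. Second, the revenues can change during a call, and the learner's experiments may then be very costly.

Relay addresses both by tracking its *lead*, which is its own revenue minus that of each competitor. It makes new calls only when the lead has changed by a noticeable factor, and a volume argument shows that this is rare. During the calls, a copy of Relay with a shorter horizon runs the site and signals when the experiments become costly.

**Contributions:** (i) We formulate links selection with an arbitrary stationary first level (Sec. II). (ii) We reduce adversarial revenue to known revenue with no loss in the exponent of $T$, for both regret and violation (Sec. III). (iii) We derive consequences for click models and for adversarial linear MDPs (Sec. IV-A). (iv) We show that an adaptive adversary can raise the exponent from $1/2$ to at least $7/12$ (Sec. IV-B).

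## II. Model

### A. Bandit Formulation (Arbitrary First Level)

There are $K$ links and an arbitrary set $\Pi$ of layouts, such as subsets or rankings of links. Showing $\pi\in\Pi$ produces an *outcome* $z\in[-1,1]^K$, for instance the vector of clicks. It is drawn afresh from an unknown law that depends only on $\pi$, and its coordinates may be dependent. The outcome may come with side information, whose joint law with $z$ also depends only on $\pi$. A *mixed action* is a finitely supported distribution on $\Pi$, and its *mean* is its expected outcome.

The revenue vectors $b_1,\dots,b_T$ are unknown and fixed in advance, with $\|b_t\|_1\le1$. Revenues in $[0,1]^K$ are divided by $K$. In round $t$ the operator picks a mixed action, whose mean we denote by $y_t$. It observes the outcome $z_t$ and the compound revenue $\langle b_t,z_t\rangle$.

The benchmark is an unknown nonempty compact convex set $Y\subseteq[-1,1]^K$. For a CTR threshold $h$, it consists of the points $y$ in the closed convex hull of the layouts' means with $\sum_k y_k\ge h$. With distances measured in $\|\cdot\|_\infty$, define

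$$\mathrm{Reg}(T)=\max_{y\in Y}\sum_{t=1}^T\langle b_t,y\rangle-\mathbb E\sum_{t=1}^T\langle b_t,y_t\rangle,\qquad \mathrm{Vio}(T)=\mathbb E\sum_{t=1}^T\operatorname{dist}(y_t,Y).$$

The CTR shortfall of round $t$ is at most $K\operatorname{dist}(y_t,Y)$, so violations do not cancel across rounds. The model of [1] is the case in which $\Pi$ consists of the $L$-subsets and the displayed links are clicked independently.

### B. Generalization to $n$-level Feedback

For a site with $n$ levels, a layout specifies the links on every page, $K$ counts all candidate links, and $z$ records those that the user followed. A threshold on an inner page says that the expected clicks on that page are at least a given multiple of the expected visits to it. This is a linear constraint, so it only changes $Y$.

### C. The Known-Revenue Problem

Let $R(m)=Am^\alpha$ with known $A\ge1$ and $\alpha\in[1/2,1)$. The factor $A$ may depend on the model and on $\ln T$.

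**Assumption 1.** There is a *base learner* $\mathcal B$ with the following property. Given $c$ with $\|c\|_1\le1$ and a horizon $m\le T$, it plays mixed actions with means $y_1,\dots,y_m$ such that, with probability at least $1-T^{-3}$,

$$m\max_{y\in Y}\langle c,y\rangle-\sum_{k\le m}\langle c,y_k\rangle\le R(m),\qquad \sum_{k\le m}\operatorname{dist}(y_k,Y)\le R(m).$$

The base learner sees outcomes and side information, but never sees $b_t$.

## III. Algorithm & Analysis

### A. The Relay Algorithm

**Notation.** Put $d=K+1$ and identify $y\in\mathbb R^K$ with $(1,y)\in\mathbb R^d$. Affine functions of $y$ become linear functionals. We write $|g|$ for the $\ell_1$ norm of the coefficients of a functional $g$, and $e(v)=v_0$ for the leading coordinate. Let

$$Y^+=Y+[-1/T,1/T]^K,\qquad C_0=\{v:\ |v_k|\le2v_0\text{ for }k=1,\dots,K\}.$$

**Parameters.** Let $D=\lceil10^4d\ln(4dT)\rceil$ and $N=D^5$. Relay is recursive. At recursion depth $i=0,1,\dots$ it uses

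$$T_i=TD^{-30i},\quad \theta_i=D^{-6(i+1)},\quad \mu_i=D^{34-6i}R(T),\quad \nu_i=3N\mu_i,$$

$$\delta_i=\theta_iD^{-4},\quad m_i=\lceil\delta_iT_{i+1}D^{-4}\rceil,\quad \varepsilon_i=DR(m_i)/m_i.$$

The first depth with $2T_i\le\nu_i$ is *terminal*. Every earlier depth satisfies

$$\mu_i\le T_i,\quad m_i\le T_i,\quad \delta_iT_{i+1}\ge D^4,\quad D\sqrt{T_i}\le T_i\varepsilon_i\le D^{-5}\theta_i\mu_i. \tag{1}$$

To see this, let $\tilde m=T_iD^{-44-6i}$, so that $m_i=\lceil\tilde m\rceil$. Since $\alpha\ge1/2$,

$$T_i\varepsilon_i\le DAT_i\tilde m^{\alpha-1}\le D^{23-12i}R(T)=D^{-5}\theta_i\mu_i.$$

We have $\mu_i\le T_i$ because $\nu_i<2T_i$. The display then forces $\tilde m\ge1$, and the other claims follow.

**Nominal actions and labels.** At any time a chain of instances Relay$(0)$, Relay$(1),\dots$ is active. The deepest one supplies the *nominal* mixed action. If $\rho_t$ is its expected revenue, the lead gained in round $t$ is the functional

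$$\lambda_t(y)=\rho_t-\langle b_t,y\rangle,\qquad |\lambda_t|\le2.$$

Each round then receives an independent label. The label is *free* with probability $1/2$, equals $i$ with probability $\delta_i$ for each nonterminal depth $i$, and is blank otherwise. Depth $i$ may use a round labelled $i$ for one step of $\mathcal B$. In every other round the nominal action is played, and its feedback is used only if the round is free.

**Reports.** After each round, every active instance *reports* a functional that estimates its lead since it started. The deepest instance reports first. A terminal instance supplies a fixed layout and reports $0$. The other instances run Algorithm 1, in which we drop the index $i$ from $\theta,\mu,\delta,m,\varepsilon$. The state consists of a polyhedral cone $C$ that contains $Y^+$ and a functional $\ell$ that is positive on it.

---

**Algorithm 1: Relay$(i)$**

**Init:** $C=C_0$ and $\ell=\mu e$. Repeat the following *epoch*.

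1. **Setup.** Let $Q=\{v\in C:\ell(v)=1\}$, $\|g\|_Q=\max_{v\in Q}|g(v)|$, $s=1/\|e\|_Q$ and $r=2\varepsilon/s$. Set $\beta=\hat\lambda=0$.
   - Find $q_1,\dots,q_d\in Q$ such that every point of $Q$ is a linear combination of them with coefficients in $[-2,2]$.
   - Find $x\in Q$ with $|g(x)-g(x^*)|\le D^{-6}\|g\|_Q$ for all $g$, where $x^*$ is the centroid of $Q$.
   - The *targets* $x_1,\dots,x_{2d}$ are the points $x\pm(q_k-x)/(32d)$. Write $\bar x_j=x_j/e(x_j)$.

2. **Search.** Start a child Relay$(i+1)$, and let $\beta$ be its latest report. Meanwhile run Realize$(x_j)$ for $j=1,\dots,2d$ in turn.
   - If $\|\beta\|_Q>1$ after some round (an *alarm*), or Realize returns a *cut* $w$, stop the search and all descendants and go to step 4.
   - Otherwise stop all descendants once the $2d$ mixed actions have been returned.

3. **Exploitation.** Mix these $2d$ actions with weights $P_t(j)=\frac12H_t(j)+\frac{e(x_j)}{4d\,e(x)}$ to form the nominal action. Here $H_t$ is Hedge, tuned for $T_i$ rounds and fed
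$$\hat g_t(j)=2\langle b_t,z_t\rangle\,\mathbf 1\{t\text{ is free and }j\text{ is drawn}\}/P_t(j).$$
After $\tau$ rounds of this phase, put $V_j=\sum_t(\langle P_t,\hat g_t\rangle-\hat g_t(j))$. Let $\hat\lambda$ minimize $\max_j|\hat\lambda(\bar x_j)-V_j|$ subject to $|\hat\lambda|\le2\tau$. Stop when $\|\hat\lambda\|_Q\ge D^{-3}$ (a *drift*).

4. **Update.** Replace $\ell$ by the current report $f$. Intersect $C$ with $\{\beta\ge0\}$, and also with $\{w\ge0\}$ if there was a cut.

**Report** after each round: $f=(1-2\theta)\ell+\beta+\hat\lambda+\mu e$.

**Function Probe$(w)$,** where $|w|=1$ and $w(y)=w_0-\langle c,y\rangle$. Reserve the next $2m$ rounds labelled $i$. Draw an *offset* $o$ uniformly from $\{0,\dots,m-1\}$ and skip the first $o$ of these rounds. Then run a fresh copy of $\mathcal B$ with input $(c,m)$. Stop it at the first step $\tau$ at which $\hat X=\sum_{k\le\tau}(1,z_k)$ satisfies $\ell(\hat X)\ge ms/2$. When all $2m$ rounds have passed, return $u=\hat X/\ell(\hat X)$.

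**Function Realize$(x')$.** Starting from the Euclidean unit ball, run $D^2$ iterations of the ellipsoid method on the convex set
$$W=\{w:\ |w|\le1,\ \ w(x')\le-r,\ \ w(u)\ge4r|w|\text{ for every }u\text{ stored in this call}\}.$$
Whenever the center $w$ lies in $W$, obtain $u=\text{Probe}(w/|w|)$. If $w(u)>3r|w|$, return the cut $w$. Otherwise store $u$, which removes $w$ from $W$.

After the last iteration, find $\omega_u\ge0$ with $\|x'-\sum_u\omega_uu\|_\infty\le32r$. Give weight $\omega_u/\ell(\hat X_u)$ to each mixed action played by $\mathcal B$ in the probe that returned $u$. Normalize the weights and return this mixture.

---

Suppose that a step is undefined, or that an instance exceeds $T_i$ rounds or $N$ epochs. Then the whole algorithm plays a fixed layout from that point on. A failed probe is noticed only after its $2m$ rounds have passed.

Two details of Probe control its cost. The stopping rule ends the run early if $\mathcal B$ plays actions that we lead by a wide margin, and such actions need only be known roughly. The offset prevents the revenue sequence from being aligned with particular steps of $\mathcal B$.

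The points $q_k$ form an approximate barycentric spanner, which can be found with polynomially many linear programs [5]. For $x$, average $\mathrm{poly}(D)$ nearly uniform samples from $Q$ [6]. Hoeffding's inequality in the spanner coordinates gives the required accuracy with probability at least $1-T^{-4}$.

### B. Regret and Violation Analysis

**Theorem 1.** *Under Assumption 1, for every revenue sequence, Relay$(0)$ satisfies*

$$\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}\le D^{40}R(T)=\mathrm{poly}(K,\ln T)\cdot AT^\alpha.$$

*Apart from at most $T$ steps of $\mathcal B$ and draws from its mixed actions, it uses $\mathrm{poly}(K,T)$ arithmetic operations and linear programs of polynomial size.*

The computational claim follows from the description. The bound is trivial if depth $0$ is terminal, so assume that it is not. We first fix a good event and record three geometric facts. Four lemmas then lead to the theorem.

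**The good event.** The law of a run of $\mathcal B$ does not depend on the rounds in which it takes place. We may therefore generate all $m$ steps of a run when its probe begins. The offsets then decide where these steps are placed and *influence nothing else*.

Let $\mathcal E$ be the event that all centroids are accurate and that the following hold at every nonterminal depth.

- **(E1)** For every run of $\mathcal B$ and every $\tau\le m$, each of the following is at most $\varepsilon m$: the regret for $c$ over the first $\tau$ steps, $\sum_{k\le\tau}\operatorname{dist}(y_k,Y)$, and $\|\sum_{k\le\tau}(z_k-y_k)\|_\infty$.
- **(E2)** In an exploitation phase, let $a_j$ be the mean of action $j$ and let $g_t(j)=\langle b_t,a_j\rangle$. All partial sums of $\hat g_t(j)-g_t(j)$ and of $\langle H_t,\hat g_t-g_t\rangle$ have absolute value at most $D\sqrt{T_i}/4$.
- **(E3)** Every interval $I$ of at most $T_i$ rounds satisfies $|\sum_{t\in I}(\mathbf 1\{t\text{ has label }i\}-\delta)\lambda_t|\le D\sqrt{T_i}$. Every interval of $\lfloor T_{i+1}\rfloor$ rounds contains at least $2mD^3$ labels $i$.

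The regret of step $k$ is at least $-\operatorname{dist}(y_k,Y)$, so Assumption 1 bounds the regret of every prefix by $2R(m)$. At most $T^2$ probes and $T^2$ epochs begin. The remaining statements follow from the Azuma and Chernoff inequalities, using (1) and the bound $|\hat g_t(j)|\le16d$, which follows from (3) below. Thus $\Pr(\mathcal E)\ge1-2/T$, and $\mathcal E$ does not depend on the offsets.

The four lemmas are stated on $\mathcal E$. A search makes at most $D^3$ probes, so by (E3) an instance at depth $i$ lives for at most $T_i$ rounds.

**Geometry of an epoch.** Call an epoch *regular* if

$$Y^+\subseteq C\subseteq C_0,\qquad \ell\ge\mu e\text{ on }C,\qquad |\ell|\le4T_i.$$

In a regular epoch, $\mu\le s\le\ell(y)\le4T$ for all $y\in Y$. By (1), also $r|\ell|\le D^{-10}$.

Let $U$ be uniform on $Q$. Every functional $g$ satisfies

$$\mathbb E|g(U)|\ge\|g\|_Q/(4d). \tag{2}$$

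Indeed, let $u^*$ attain $\|g\|_Q$ and put $U'=(1-1/d)U+u^*/d$. Then $U'$ is uniform on a subset of $Q$ of relative volume $(1-1/d)^{d-1}\ge1/3$. Hence $\|g\|_Q/d\le\mathbb E|g(U')|+\mathbb E|g(U)|\le4\,\mathbb E|g(U)|$.

Applying (2) to $e$, which is nonnegative on $Q$, gives $e(x)\ge1/(8ds)$. Therefore

$$\tfrac34\le\frac{e(x_j)}{e(x)}\le\tfrac54,\qquad \frac1{16ds}\le e(x_j)\le\frac2s,\qquad\|x_j\|_\infty\le1. \tag{3}$$

Every $u\in Q$ can be written as $x+\sum_kt_k(q_k-x)$ with $|t_k|\le2$. Also, $q_k-x$ is $16d$ times the difference of two opposite targets, and $x$ is their average. Hence

$$\|g\|_Q\le65d^2\max_j|g(x_j)|. \tag{4}$$

**Lemma 1 (search).** *In a regular epoch, the run of every probe meets its stopping rule at some step $\tau\le m$, and $\sum_{k\le\tau}\ell(y_k)\le2ms$. A completed call Realize$(x_j)$ returns one of the following:*

- *a cut $w$ with $w(x_j)<0$ and $w\ge0$ on $Y^+$;*
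- *a mixed action whose mean $a_j$ satisfies $\|a_j-\bar x_j\|_\infty\le D\varepsilon$ and $\operatorname{dist}(a_j,Y)\le D\varepsilon$.*

*Proof.* Let $X=\sum_{k\le\tau}(1,y_k)$. After $m$ steps, (E1) and (1) would give $\ell(\hat X)\ge ms-2|\ell|\varepsilon m\ge ms/2$, so the rule is met. At that step, $\ell(X)\le ms/2+|\ell|+|\ell|\varepsilon m\le2ms$. Moreover $\|u\|_\infty\le1$ and $\|u-X/\ell(\hat X)\|_\infty\le r$.

Suppose that a cut is returned, and scale it so that $|w|=1$. It came from $W$, so $w(x_j)<0$. We have $w(\hat X)>3\varepsilon m$, so (E1) gives

$$\tau\min_Yw\ge w(X)-\varepsilon m>\varepsilon m.$$

Thus $\min_Yw>\varepsilon\ge1/T$, and $w\ge0$ on $Y^+$.

Suppose now that no cut is returned. Each iteration multiplies the volume of the ellipsoid by at most $\exp(-1/(2d+2))$ [7], and $r\ge1/(2T^2)$. So the final set $W$ contains no $\ell_1$ ball of radius $r/2$.

If $x_j$ were farther than $32r$ from the cone generated by the stored points, separation would give $w$ with $|w|=1$, $w(x_j)<-32r$ and $w(u)\ge0$ for every stored $u$. Since $\ell(x_j)=\ell(u)=1$, every $w'$ with $|w'-w-16r\ell|\le r$ would satisfy

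$$|w'|\le2,\qquad w'(x_j)\le-15r,\qquad w'(u)\ge15r.$$

Then $w'/2\in W$ for all such $w'$, a contradiction. So the coefficients $\omega_u$ exist. Applying $\ell$ shows that $\sum_u\omega_u\le1+32r|\ell|\le2$.

Put $X'=\sum_u\omega_uX_u/\ell(\hat X_u)$, so that $a_j=X'/e(X')$. Then $\|X'-x_j\|_\infty\le34r$, and $e(X')\ge1/(32ds)$ by (3). It follows that $\|a_j-\bar x_j\|_\infty\le68r/e(x_j)\le D\varepsilon$. Convexity of the distance and (E1) give $\operatorname{dist}(a_j,Y)\le2r/e(X')\le D\varepsilon$. ∎

The next lemma says that any change in the lead, anywhere on $Q$, comes with a proportional gain at the center.

**Lemma 2 (exploitation).** *In a regular epoch, let $\lambda$ be the sum of $\lambda_t$ over the exploitation rounds so far. At all times,*

$$\|\hat\lambda-\lambda\|_Q\le\theta/4,\qquad\|\hat\lambda\|_Q\le2D^{-3},\qquad\|\hat\lambda\|_Q\le260d^2(\hat\lambda(x)+\theta).$$

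*Proof.* Put $\Delta=2DT_i\varepsilon$ and $\xi=4\Delta/s$. By (1), $\xi\le8\theta D^{-4}$.

By (E2) and Lemma 1, $|V_j-\lambda(\bar x_j)|\le\Delta$. The functional $\lambda$ is feasible in the definition of $\hat\lambda$, so $|(\hat\lambda-\lambda)(\bar x_j)|\le2\Delta$. By (3), $|(\hat\lambda-\lambda)(x_j)|\le\xi$. The first claim now follows from (4). The second follows from the first, the stopping rule, and $\|\lambda_t\|_Q\le3/s\le\theta/2$.

On every prefix, Hedge has regret at most $32d\sqrt{T_i\ln(2d)/2}$ for the gains $\hat g_t$ [8, Thm. 2.2]. By (E2), its regret for the gains $g_t$ is at most $D\sqrt{T_i}$. The other half of $P_t$ averages the points $\bar x_j$ to $x/e(x)$. Hence, for every $j$,

$$\lambda(\bar x_j)+\lambda(x)/e(x)\ge-2\Delta,\qquad\text{and so}\qquad \lambda(x_j)+\frac{e(x_j)}{e(x)}\lambda(x)\ge-\xi.$$

Adding this inequality for two opposite targets $x_j,x_{j'}$ gives $\lambda(x)\ge-\xi/2$. Combining it with $\lambda(x_j)=2\lambda(x)-\lambda(x_{j'})$ gives

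$$|\lambda(x_j)|\le4|\lambda(x)|+\xi\le4\lambda(x)+5\xi.$$

Thus $|\hat\lambda(x_j)|\le4\hat\lambda(x)+10\xi$, and (4) gives the third claim. ∎

**Lemma 3 (progress).** *A completed regular epoch multiplies $Z=\operatorname{vol}\{v\in C:\ell(v)\le1\}$ by at most $1-D^{-4}$.*

*Proof.* Let $(C',\ell')$ be the new state. Integrating along rays shows that the factor equals

$$\mathbb E\big[\mathbf 1\{U\in C'\}\,\ell'(U)^{-d}\big].$$

*Alarm.* On $C'$ we have $\ell'\ge(1-2\theta)(\ell+\beta)$. Put $g=\beta/(d\|\beta\|_Q)$. On $Q$ we have $\mathbf 1\{\beta\ge0\}(1+\beta)^{-d}\le1-d|g|/2$ pointwise. By (2), the factor is at most $(1-2\theta)^{-d}(1-1/(8d))$.

*Cut.* Since $w(x_j)<0$, we have $w(x)\le\|w\|_Q/(16d)$, and so $\mathbb Ew(U)\le\|w\|_Q/(8d)$. By (2), the negative part of $w(U)$ has mean at least $\|w\|_Q/(16d)$. Hence $\Pr(w(U)<0)\ge1/(16d)$, and the factor is at most $(1-2\theta)^{-d}(1-1/(16d))$.

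*Drift.* Put $g=\hat\lambda-2\theta\ell$, so that $\ell'\ge\ell+g$ on $C'$. Lemma 2 gives

$$\|g\|_Q\le3D^{-3},\qquad \mathbb Eg(U)\ge\frac{D^{-3}}{260d^2}-4D^{-6}.$$

For $|t|\le1/(4d)$ we have $(1+t)^{-d}\le1-dt+2d^2t^2$. So the factor is at most

$$1-\frac{D^{-3}}{260d}+4dD^{-6}+18d^2D^{-6}.$$

Since $D\ge10^4d$ and $\theta\le D^{-6}$, all three bounds are at most $1-D^{-4}$. ∎

For an instance, let $\Lambda$ be the sum of $\lambda_t$ since it started, and let $\Lambda^*(y)$ be the largest value of $|\Lambda(y)|$ so far. Let $\ell_1,\dots,\ell_J$ be the functionals of the epochs in which it has played.

**Lemma 4 (reports).** *An instance at depth $i$ has at most $N$ epochs, and all are regular. After $\tau$ rounds, its report satisfies $f\ge0$ on $Y^+$ and $|f|\le2\tau+\nu_i$. On $Y$,*

$$f-\nu_i+\theta_i\sum_{j\le J}\ell_j\ \le\ \Lambda\ \le\ f+\nu_i+3N\theta_i\Lambda^*. \tag{5}$$

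*During each of its searches, the child satisfies $\Lambda^*_{\rm child}\le2\ell$ on $Y$.*

*Proof.* At the terminal depth there are no epochs, $f=0$, and $|\Lambda(y)|\le2T_i\le\nu_i$. We induct from the terminal depth toward depth $0$, and over epochs within an instance. The first epoch is regular. Suppose that the first $J\le N$ epochs are regular.

For the child of any of these epochs, (5) gives

$$|\beta(y)-\Lambda_{\rm child}(y)|\le3\mu/D+(3\theta/D)\Lambda^*_{\rm child}(y),\qquad y\in Y. \tag{6}$$

There was no alarm before the child's latest round, so at all earlier times $0\le\beta\le\ell$ on $Y$. One round changes the lead by at most $2$. Hence

$$\Lambda^*_{\rm child}\le\frac{\ell+3\mu/D}{1-3\theta/D}+2\le2\ell\quad\text{on }Y.$$

By (6) and Lemma 2, $\beta+\hat\lambda$ is therefore within $\mu+\theta\ell$ of the true lead gained in the epoch, at every point of $Y$.

Unrolling the definition of the report gives

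$$f=\mu e+\sum_{j\le J}(\beta_j+\hat\lambda_j+\mu e-2\theta\ell_j).$$

Consequently, on $Y$,

$$-3\theta\sum_j\ell_j\ \le\ f-\Lambda\ \le\ (2J+1)\mu-\theta\sum_j\ell_j.$$

The second inequality yields the left half of (5). It also shows that $\ell_j\le\Lambda^*+\nu_i$, because $\ell_j$ is either an earlier report or $\mu e$. Substituting this into the first inequality yields the right half of (5).

An epoch of $\tau'$ rounds increases the norm of the report by at most $2\tau'+\nu_{i+1}+\mu$. So $|f|\le2\tau+\nu_i\le4T_i$. By Lemma 2, $f\ge\mu e$ on $C\cap\{\beta\ge0\}$. This cone contains $Y^+$ by the inductive hypothesis, and by Lemma 1 it still does after a cut. Thus $f\ge0$ on $Y^+$, and the next state is regular.

It remains to count the epochs. Initially $Z\le4^K/d$. In a regular state $\ell\le8T$ on $Y^+$, so

$$Z\ge\frac1d\int_{Y^+}\ell(y)^{-d}\,dy\ge\frac{(2/T)^K}{d\,(8T)^d}.$$

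The ratio of these two bounds is at most $(4T)^{2d}<\exp(D)$. By Lemma 3, fewer than $D^5=N$ epochs are completed. ∎

*Proof of Theorem 1.* Fix a maximizer $y^*\in Y$ in the definition of regret. Condition on all randomness except the offsets, and suppose that $\mathcal E$ holds. The regret equals $-\Lambda(y^*)$ for the top instance, plus a cost $\lambda_t(y_t)$ for every round used by $\mathcal B$.

Consider one probe at depth $i$, whose run has means $y_1,\dots,y_\tau$. As the offset varies, step $k$ is placed uniformly in one of $m$ consecutive rounds labelled $i$. Those that occur before any interruption are the rounds labelled $i$ in some interval $I_k$ of the child's life. By (E3) and (1), the expected cost of the probe is

$$\frac1m\sum_{k\le\tau}\ \sum_{t\in I_k\text{ with label }i}\lambda_t(y_k)\ \le\ \frac\delta m\sum_{k\le\tau}\sum_{t\in I_k}\lambda_t(y_k)+\delta\mu.$$

By Lemma 4, $\sum_{t\in I_k}\lambda_t\le2\Lambda^*_{\rm child}\le4\ell$ on $Y$. Passing to the point of $Y$ nearest to $y_k$ gives

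$$\sum_{t\in I_k}\lambda_t(y_k)\le4\ell(y_k)+18T_i\operatorname{dist}(y_k,Y).$$

By Lemma 1 and (E1), the expected cost is at most $\delta(8s+18T_i\varepsilon+\mu)\le10\delta\,\ell(y^*)$. An epoch has at most $D^3$ probes, so together they cost at most $\theta_i\ell(y^*)/2$.

Each functional with which a child plays is either its initial one or a report that raised no alarm. It is therefore at most its parent's functional on $Y$. Epoch $j$ of the top instance contains at most $N^i$ epochs at depth $i$. All probes within it thus cost at most

$$\sum_{i\ge0}N^i\theta_i\,\ell_j(y^*)/2\le\theta_0\ell_j(y^*).$$

On the other hand, (5) and $f(y^*)\ge0$ give $-\Lambda(y^*)\le\nu_0-\theta_0\sum_j\ell_j(y^*)$. The negative term pays for all the probes, so the conditional regret is at most $\nu_0$.

For the violation, note that there are at most $N^i$ instances at depth $i$. By Lemma 1 and (E1), the exploitation rounds and probes of a nonterminal depth contribute at most

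$$N^iT_iD\varepsilon_i+N^{i+1}D^3\varepsilon_im_i\le2N^{i+1}\theta_i\mu_i\le2D^{-(i+1)}\mu_0.$$

The terminal depth contributes at most $2N^iT_i\le N^i\nu_i\le\nu_0$. The total is at most $2\nu_0$.

Failure of $\mathcal E$ adds at most $4$ to either expectation. Since $\nu_0=3D^{39}R(T)$, the theorem follows. ∎

## IV. Consequences and Limits

### A. Transferring Known-Revenue Guarantees

In the two corollaries, outcomes and revenue vectors lie in $[0,1]^K$.

**Corollary 1 (no threshold).** *Suppose that the revenue of each clicked link is observed. Take any class of click models in which, for every known revenue vector and every horizon $m\le T$, some algorithm has expected regret at most $Am^\alpha$ throughout the class. Then unknown adversarial revenues admit expected regret $\mathrm{poly}(K,\ln T)\cdot AT^\alpha$.*

*Proof.* We verify Assumption 1. Let an action also name a set of links whose clicks and revenues are counted, the others being treated as zero. Let $Y$ be the closed convex hull of the resulting means. Ignoring revenue can only understate our earnings, and it does not change the benchmark. For a signed vector $c$, run the given algorithm on the positive part of $c$ and count only the links with $c_k>0$. All means lie in $Y$, so every step has nonnegative regret.

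To obtain high probability, advance $\lceil4\log_2T\rceil$ independent copies in rotation. Let $\zeta=O(\sqrt{m\ln T})$ bound, with high probability, all deviations of their cumulative rewards from the sums of their conditional means. After each rotation, drop any copy that trails another active copy by more than $2R(m)+2\zeta$.

By Markov's inequality, with probability at least $1-T^{-4}$ some copy has regret at most $2R(m)$ over its full run. That copy is never dropped, so every copy incurs regret $O(R(m)+\zeta)$. Now apply Theorem 1. ∎

Known constant revenue is a special case of adversarial revenue. Hence, whenever the known-revenue minimax exponent of a class is at least $1/2$, the two exponents are equal. For example, the multinomial logit algorithm of [3] yields $\mathrm{poly}(K,\ln T)\sqrt T$ regret against adversarial revenues. The restriction $\alpha\ge1/2$ and some polynomial factor in $K$ are both necessary, since unknown revenues can cost $\Omega(\sqrt{KT})$ even when the click model is known [9].

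**Corollary 2 (CTR threshold).** *Suppose that some mixed action has total CTR at least $h+\sigma$, for a known $\sigma\in(0,1]$. Suppose that Assumption 1 holds with the CTR shortfall in place of $\operatorname{dist}(y_k,Y)$. Then, against adversarial revenues, the regret and the expected sum of per-round shortfalls are at most $KD^{40}R(T)/\sigma$.*

*Proof.* A mean with shortfall $v$ enters $Y$ when it is mixed with the strictly feasible mean, the latter having weight $v/(v+\sigma)$. So its distance to $Y$ is at most $v/\sigma$. Apply Theorem 1 with $R/\sigma$, and undo the scaling of the revenues. ∎

**Linear MDPs.** The theorem also applies beyond clicks. In an episodic linear MDP with a fixed initial state, horizon $H$ and feature dimension $d_0$, let $\Pi$ be the set of policies and let $z$ concatenate the features seen in an episode. For linear rewards in $[0,1]$, LSVI-UCB has regret $O(\sqrt{d_0^3H^4m}\,\ln(d_0Hm/p))$ with probability $1-p$ [10, Thm. 3.1]. Constants are linear in the features of such an MDP, so signed rewards can be shifted into this range.

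Theorem 1 therefore gives an efficient algorithm with regret $\mathrm{poly}(d_0,H,\ln T)\sqrt T$ against oblivious linear rewards, with unknown transitions and only each episode's total reward observed. The best earlier efficient bound known to us is $\tilde O(T^{3/4})$ [11]. That paper also obtains $\tilde O(\sqrt T)$ with an inefficient algorithm.

### B. Obliviousness Is Necessary

The offsets help only because the revenues do not react to our actions. This condition cannot be removed.

**Theorem 2.** *For every $T=k^{12}$ with integer $k\ge2$, there is a class with $K=3$ that satisfies Assumption 1 with $R(m)=4\sqrt m$ and has the following property. For every algorithm, some instance and some adaptive adversary force expected regret at least $T^{7/12}/512$ against a fixed layout.*

*Proof.* Put $M=k^{10}$, $\Delta=k^{-5}$, $\tau=4k^2$ and $\gamma=\tau^{-3/2}/8$. Independently draw uniform signs $\chi_1,\dots,\chi_M$ and uniform keys $\kappa_1,\dots,\kappa_M\in(0,1/T]$, and let $\kappa_0=0$. The layouts are two symbols $\pm$ and the numbers in $[0,1/T]$. Outcomes are deterministic:

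- $\pm$ gives $(0,\pm1,0)$;
- $\kappa_{j-1}$ gives $(0,\chi_j,\kappa_j)$ for $1\le j\le M$;
- $\kappa_M$ gives $(\Delta,0,0)$;
- every other layout gives $0$.

Let $Y$ be the convex hull of these outcomes. Given $c$, the base learner plays the sign of $c_2$ if $|c_2|\ge c_1\Delta$. Otherwise it follows the keys to $\kappa_M$ and stays there. Its regret is at most $2\Delta\min(m,M)+2\le4\sqrt m$.

Let phase $j$ consist of the rounds that begin with $\kappa_{j-1}$ as the last revealed key. The adversary plays $b_t=(1/2,\eta_t/2,0)$, where $\eta_t$ is a fresh random sign. Its mean is $-\gamma\chi_j$ in the first $\tau$ rounds of phase $j\le M$, and $0$ at all other times. The layout $\kappa_M$ earns $\Delta/2$ per round. Almost surely, no key is guessed before it is revealed.

If the algorithm never learns $\kappa_M$, it loses $\Delta T/2\ge M\gamma/4$ in the first coordinate. If it does learn $\kappa_M$, at most $T/\tau=M/4$ phases last longer than $\tau$ rounds. Each play that ends a phase within $\tau$ rounds earns $-\gamma/2$ in conditional expectation. These two sources together cost at least $M\gamma/4$ in expectation.

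Any other play in the first $\tau$ rounds of phase $j$ gains, in the second coordinate, at most $\gamma/2$ times the absolute posterior mean of $\chi_j$. That posterior rests on fewer than $\tau$ signs of bias $\gamma$. By Pinsker's inequality, its expected absolute mean is at most $2\gamma\sqrt\tau$. These gains total at most $M\gamma^2\tau^{3/2}=M\gamma/8$.

The regret averaged over instances is thus at least $M\gamma/8=T^{7/12}/512$, so some instance attains this bound. ∎

## V. Related Work

The combination of stationary clicks, non-stationary revenues and a CTR threshold is due to Cai et al. [1], and Chen et al. [2] treat its fully stochastic version. For tabular models, Stradi et al. [12] obtain $\tilde O(\sqrt T)$ regret and violation with adversarial rewards and stochastic constraints. Adversarial constraints are studied in [13]. Such algorithms are tied to their particular models, where their dependence on $K$ is much better than ours.

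Dependence among displayed items is studied with known revenues under the multinomial logit model [3] and the Markov chain choice model [4]. If the choice model itself is adversarial, the minimax regret can be exponential in the number of displayed items [14]; see [15] for related feedback models. This is why we keep the first level stationary.

The closest general result is that of Liu, Wei and Zimmert [16], who study a fixed environment with adversarial rewards through decision-estimation coefficients. Their bounds depend on the complexity of the model and policy classes, and their algorithms solve minimax problems over those classes. Theorem 1 involves no such quantity. It accesses the click model only through a known-revenue learner.

Classical reductions from online to offline linear optimization [17], [18], [19] assume an oracle whose calls take no rounds and incur no regret. We borrow several of their tools, and some from elsewhere:

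- Realize is a conic form of separation from optimization [7], which Garber [19] used in online learning.
- Ito et al. [20] also shrink an outer approximation and count the cuts by volume.
- The spanner comes from [5], and $Z$ is a multiple of the characteristic function of a cone [21].
- Bubeck, Lee and Eldan [22] pay for restarts with negative regret in convex bandits.

To our knowledge, the new ingredients are the recursion in which a child's estimate of its lead controls its parent's exploration, and the budgeted, randomly shifted probe.

## VI. Conclusion

For every stationary click model, a known-revenue rate $T^\alpha$ with $\alpha\ge1/2$ carries over to unknown revenues chosen by an oblivious adversary, for both regret and violation. Against an adaptive adversary this is false.

The result concerns rates. Our factor $D^{40}$ has not been optimized and is far too large for practical use, and the best possible dependence on $K$ remains open. The guarantees hold in expectation, and we do not know whether the margin $\sigma$ can be removed from Corollary 2.
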